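\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gsc}{g_{\rm sc}}

\title{Eigenvalue Concentration for Random Matrices\\ with an Arbitrary Sparse Dependency Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
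We consider real symmetric $n\times n$ random matrices $M$ whose entries have a dependency graph of maximum degree less than $m$. The graph need not be related to the positions of the entries, and the means are arbitrary. We assume that the centered entries have bounded moments of every order, and that their covariance matrix is bounded below. We show that with overwhelming probability, the eigenvalue counting function stays within $m^{14}n^{\varepsilon}$ of its mean at all energies. For bounded $m$ this is optimal up to the factor $n^\varepsilon$. For bounded $m$ and polynomially bounded means, we prove that the local statistics in the bulk are those of the Gaussian orthogonal ensemble. If, in addition, the entries have the means and covariances of that ensemble, then the largest eigenvalue has Tracy--Widom fluctuations of order $n^{-1/6}$ around $2\sqrt n+n^{-2}\E\Tr M^3$. The second term can be of order one, even for pairwise independent entries.
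\end{abstract}

\section{Introduction}
A dependency graph records which groups of random variables are independent, and says nothing else about their joint law. We use the following form of this notion, with the name given to it in \cite{Paulin}.

\begin{definition}
A family $\{X_\alpha,\alpha\in\A\}$ satisfies \emph{(GD,$m$)} if there is a graph on $\A$ of maximum degree at most $m-1$ such that $X_S$ and $X_T$ are independent whenever $S,T\subset\A$ are disjoint and no edge joins them. If this is only required when $S$ is a single point, the family satisfies \emph{(LD1,$m$)}.
\end{definition}

Janson \cite{Janson} proved that sums of such variables are concentrated. Paulin \cite{Paulin} treated general functions under the stronger condition (HD,$k$,$l$): each variable is a function of at most $k$ independent sources, and each source is used at most $l$ times. He applied this to symmetric $n\times n$ matrices $M$ with entries bounded by $1$. Extending \cite{AKV}, he showed that the $s$-th largest eigenvalue satisfies
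\begin{equation}\label{paulin}
\PP\left(|\lambda_s(M)-\operatorname{med}\lambda_s(M)|>t\right)\le 4e^{-t^2/(80s^2kl)}.
\end{equation}
He also pointed out that for Wigner matrices the true scales are far smaller, namely $n^{-1/6}$ at the edge and $\sqrt{\log n/n}$ in the bulk.

In this paper we ask whether these scales survive when the entries are tied together by an arbitrary sparse graph. Under a nondegeneracy condition on the covariance, we show that the bulk scale does, up to a factor $n^\varepsilon$. We show the same for the edge scale when the entries are centered, uncorrelated and normalized as in the Gaussian orthogonal ensemble (GOE). Only (GD,$m$) is needed. However, the point around which an eigenvalue concentrates is no longer determined by the means and covariances.

\begin{example}\label{steiner}
Let $n\equiv1$ or $3\pmod 6$, and partition the edges of the complete graph on $n$ vertices into triangles (a Steiner triple system). Independently for each triangle $\{a,b,c\}$ of the partition, let $X_{ab},X_{bc},X_{ca}$ be uniform random signs conditioned to have product $1$. Let the diagonal entries be independent and uniform on $\{\pm\sqrt2\}$.

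The entries on and above the diagonal of $M=(X_{ab})$ are pairwise independent and satisfy (GD,3). We have $\E\Tr M^3=n(n-1)$, and Theorem \ref{edge} below shows that
\[n^{1/6}\left(\lambda_1(M)-2\sqrt n-1\right)\]
converges to the Tracy--Widom law. Compared with the independent case, the largest eigenvalue has moved by $n^{1/6}$ times the scale of its fluctuations.
\end{example}

Limiting spectral distributions under local dependence were found in \cite{SSB,AZ}. Non-asymptotic comparisons of spectra for very general matrix models are given in \cite{BBvH,BvH}, and for matrices with nonlinearly correlated entries in \cite{BDM}. These results do not reach the scale of individual eigenvalues.

On that scale, concentration (usually called rigidity) was proved for generalized Wigner matrices in \cite{EYY}. Local laws, rigidity and universality for correlated matrices were developed in \cite{AEK,Che,EKS,AEKS,EHR}. These works assume that the correlations decay with the distance between the positions of the entries, or, more generally, that certain norms of the cumulants are bounded. They compare the resolvent with the solution of the matrix Dyson equation, which depends on the first two moments only.

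The closest result to ours is that of Erd\H{o}s, Henheik and Riabov \cite{EHR}. It uses the same moment and nondegeneracy conditions as we do, and it allows larger neighborhoods. It also requires a bounded mean, a bounded solution of the Dyson equation, and bounds on two special norms of the second and third cumulants, numbered (2.7) and (2.8) there. Bounded degree does not imply these conditions. In Example \ref{steiner} the norm (2.8) is at least of order $\sqrt n$, and rigidity around the prediction of the Dyson equation is false.

\subsection{Main definitions}
Let $\A=\{(a,b):1\le a\le b\le n\}$. We fix $c\in(0,1]$ and a sequence of constants $(K_p)_{p\ge1}$.

\begin{definition}\label{adm}
A real symmetric random matrix $M=(X_{ab})$ is \emph{$m$-admissible} if
\begin{enumerate}
\item $\{X_\alpha,\alpha\in\A\}$ satisfies (GD,$m$),
\item $\|X_\alpha-\E X_\alpha\|_p\le K_p$ for all $\alpha$ and $p$,
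\item the covariance matrix $\Sigma$ of $(X_\alpha)_{\alpha\in\A}$ satisfies $\Sigma\succeq cI$.
\end{enumerate}
\end{definition}
The third condition is called fullness in \cite{EHR}. We write
\[H=M/\sqrt n=A+W,\qquad A=\E H,\]
and also call $H$ admissible. Its eigenvalues are $\lambda_1(H)\ge\dots\ge\lambda_n(H)$, and its counting function is $N(E)=\#\{i:\lambda_i(H)>E\}$. For $z=E+i\eta$ with $\eta>0$, and $x,y\in\R^n$, let
\[G=(H-z)^{-1},\qquad G_{xy}=x^TGy,\qquad g=\frac1n\Tr G.\]
We write $|x|$ for the Euclidean norm. We will use the deterministic quantities
\begin{equation}\label{param}
\rho=\E\im g,\qquad r=\eta+\rho,\qquad \ell=n\eta r,\qquad \|x\|_z^2=\E\im G_{xx}.
\end{equation}
Here $n\eta\rho$ is a smoothed version of the expected number of eigenvalues within distance $\eta$ of $E$. For fixed $E$, the function $\ell$ increases with $\eta$, and $r/\eta$ decreases.

An event holds \emph{with overwhelming probability} if, for every $D$, it fails with probability $O(n^{-D})$. We write $Y\prec\Phi$, or $Y=O_\prec(\Phi)$, if for every $\xi>0$ we have $|Y|\le n^\xi\Phi$ with overwhelming probability. All estimates are uniform in $A$, the graph, $z$, $x$ and $y$, and $n$ is always assumed to be large.

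\subsection{The method and its sources}
We alternately add a GOE matrix, following the resolvent along characteristics as in \cite{HL,vSW}, and remove a Gaussian component by a self-consistent comparison in the spirit of \cite{KY}. This is the zigzag strategy of \cite{CES}, which was first applied to correlated matrices in \cite{EHR}.

Our argument differs in two ways. First, we center at expectations and measure errors in the norm $\|\cdot\|_z$, so the matrix Dyson equation never appears. Second, we bound the higher cumulant terms using only the degree of the graph (Step 4 of the proof of Proposition \ref{main}). The leading one of these terms is not small, but we show that it is almost deterministic.

The applications use the results of \cite{LSY,LY} on Dyson Brownian motion in the usual way. At the edge we also use a self-consistent equation corrected by a higher cumulant, an idea from the work on sparse matrices in \cite{LS,HLY}.

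\section{Results}
Our main result is a concentration inequality for the counting function. It makes no assumption on the shape of the spectrum, so it also covers edges, cusps and outliers.

\begin{thm}\label{count}
For every $\varepsilon,D>0$ there is a constant $C$, depending only on $\varepsilon$, $D$, $c$ and $(K_p)$, such that for all $n$ and $m$, every $m$-admissible $n\times n$ matrix satisfies
\[\PP\Big(\sup_{E\in\R}|N(E)-\E N(E)|>m^{14}n^{\varepsilon}\Big)\le Cn^{-D}.\]
\end{thm}

It follows from a concentration inequality for the resolvent.

\begin{thm}\label{local}
Fix $\varepsilon>0$, and let $H$ be $m$-admissible with $m^{14}n^\varepsilon\le n$. Uniformly in $m$, in $x,y\in\R^n$, and in all $z$ with $\eta\le n^2$ and $\ell\ge m^{14}n^\varepsilon$,
\[G_{xy}-\E G_{xy}\prec\frac{m^3}{\sqrt\ell}\,\|x\|_z\|y\|_z,\qquad g-\E g\prec\frac{m^6}{n\eta},\qquad \|\E G\|\le\frac Cr.\]
\end{thm}

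\begin{remark}
The factor $n^\varepsilon$ in Theorem \ref{count} cannot be replaced by a constant, since for the GOE the variance of $N(0)$ is of order $\log n$. The third condition of Definition \ref{adm} cannot be dropped: for a diagonal matrix of independent signs, $N(0)$ fluctuates on the scale $\sqrt n$. That condition does exclude matrices with repeated entries, which \eqref{paulin} allows. Example \ref{ld1} shows that (GD,$m$) cannot be weakened to (LD1,$m$). We have not optimized the exponent $14$.
\end{remark}

\section{Applications}
In this section $m$ is fixed.

\subsection{Eigenvalues in the bulk}
Let $\varrho(E)=\pi^{-1}\rho(E+in^{-1/2})$ be the smoothed expected density of eigenvalues. We denote by $\mathrm{Sine}_1$ the bulk limit of the GOE eigenvalue process, normalized to have unit intensity.

\begin{thm}\label{bulk}
Fix $m$ and $b>0$, and let $H$ be $m$-admissible.
\begin{enumerate}
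\item Let $\gamma_s$ be a median of $\lambda_s(H)$, and suppose that $\varrho(\gamma_s)\ge b$. Then $\lambda_s(H)-\gamma_s\prec1/n$. Moreover, a corresponding unit eigenvector $v_s$ satisfies $x^Tv_s\prec n^{-1/2}$ for every deterministic unit vector $x$.
\item Suppose that $\|A\|\le n^C$ for a constant $C$, and that $E=E_n$ satisfies $\varrho(E)\ge b$. Then the point process $\{n\varrho(E)(\lambda_i(H)-E)\}_{i\le n}$ converges in distribution to $\mathrm{Sine}_1$.
\end{enumerate}
\end{thm}

In the normalization of \eqref{paulin}, the first part says that $\lambda_s(M)$ is within $n^{-1/2+\varepsilon}$ of its median.

\begin{remark}
The condition on $\varrho$ can be checked on the macroscopic scale. Suppose that the expected spectral measures converge weakly to a law whose density is continuous at $E$. Then Lemma \ref{holder} shows that $\varrho(E)$ converges to the value of this density at $E$.
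\end{remark}

\subsection{The largest eigenvalue}
\begin{thm}\label{edge}
Fix $m$, and let $M$ be $m$-admissible. Suppose that the entries $X_{ab}$, $a\le b$, are centered and uncorrelated, with $\E X_{ab}^2=1+\delta_{ab}$. Then
\[T_n:=n^{1/6}\left(\lambda_1(M)-2\sqrt n-\frac{\E\Tr M^3}{n^2}\right)\]
satisfies $T_n\prec1$, and converges in distribution to the GOE Tracy--Widom law $\mathrm{TW}_1$.
\end{thm}

The correction $n^{-2}\E\Tr M^3$ is always bounded. A shift of this kind is familiar from the spectra of regular hypergraphs \cite{FL}. The next example uses a global random sign, as does Example 1.1 of \cite{Paulin}.

\begin{example}\label{ld1}
Let $M$ be as in Example \ref{steiner}, and let $Q$ be an independent uniform sign. Given $Q$, each entry of $QM$ has a fixed symmetric law and is independent of the entries outside its triangle. Hence $QM$ satisfies (LD1,3), and it has the same covariances as $M$. Theorem \ref{edge}, applied to $M$ and to $-M$, gives
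\[\lambda_1(QM)=2\sqrt n+Q+O_\prec(n^{-1/6}).\]
So under (LD1,3) the largest eigenvalue can have fluctuations of order one.

Theorem \ref{count} fails as well. For $H=QM/\sqrt n$ we have $\E(\Tr H^3\mid Q)=(1+o(1))Q\sqrt n$. With overwhelming probability $\|H\|<3$, and then $\Tr H^3=\int_{-3}^33E^2N(E)\,dE-27n$. Thus for some $E$, the two conditional means of $N(E)$ differ by at least a constant times $\sqrt n$.
\end{example}

\section{Proofs}
We write $W=\sum_\alpha w_\alpha I_\alpha$, where $I_{(a,b)}$ has ones in positions $(a,b)$ and $(b,a)$, and zeros elsewhere. Let $\partial_\alpha=\partial/\partial w_\alpha$. We will constantly use that $G$ is symmetric, that $\partial_\alpha G=-GI_\alpha G$, and the Ward identity
\[|Gx|^2=\im G_{xx}/\eta\qquad(x\in\R^n).\]
The letter $U$ denotes an independent GOE matrix. The entries of $\sqrt nU$ have the diagonal covariance matrix $\Gamma$ with entries $1+\delta_{ab}$, so $\Gamma\preceq2I$.

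We make two preliminary observations. The first allows us to take expectations in $\prec$ bounds. Let $G$ and $G'$ be resolvents of $A+W$ and $A+W'$, at points which are at most $n^C$ apart and have imaginary parts in $[n^{-C},n^C]$. By the resolvent identity, with $\Xi=n^{C'}(1+\|W\|+\|W'\|)$,
\[|Gx|\le\Xi|G'x|,\qquad |G_{xy}-G'_{xy}|\le\Xi^2|G'x||G'y|.\]
Comparing everything with the case $W=0$, we see that the normalized differences of resolvent entries used below have $L^p$ norms $O(n^{C''})$, with $C''$ independent of $p$ and $A$. For such variables, a bound $\prec\Phi$ with deterministic $\Phi\ge n^{-C}$ is equivalent to the same bound on every $L^p$ norm.

The second observation concerns cutoffs. Let $(\Delta_i)$ be at most $(n+2)^2$ complex variables, let $p$ be a positive integer, and put $Z=\sum_i|\Delta_i|^{2p}$ and $J=(n+2)^{1/p}$. Write $\|D^jF\|_1$ for the sum of the absolute values of the $j$-th order partial derivatives of $F$ in the variables $\re\Delta_i$, $\im\Delta_i$. By H\"older's inequality and the chain rule,
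\begin{equation}\label{DZ}
\|D^jZ\|_1\le CJ^jZ^{1-j/2p}\quad(j\le2p),\qquad \|D^j\chi(Z)\|_1\le CJ^j\quad(j\ge1),
\end{equation}
for any smooth $\chi$ that is constant on $[2,\infty)$. For $j>2p$ we have $D^jZ=0$. We fix two such functions. The function $\chi_0$ takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. The function $\chi_1$ is nondecreasing, with $\chi_1(x)=x$ on $[0,1]$.

\subsection{A cumulant expansion}
Let $\kappa(\alpha_1,\dots,\alpha_k)$ be the joint cumulant of $w_{\alpha_1},\dots,w_{\alpha_k}$. It is $O(n^{-k/2})$, and it vanishes unless the indices form a connected set in the dependency graph. Hence, for every $\alpha_1$,
\begin{equation}\label{rowsum}
\sum_{\alpha_2,\dots,\alpha_k}|\kappa(\alpha_1,\dots,\alpha_k)|\le C_km^{k-1}n^{-k/2}.
\end{equation}
Let $W^{\rm G}$ be an independent centered Gaussian matrix with the covariance of $W$, and let
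\begin{equation}\label{flow}
H_\tau=A+\sqrt{1-\tau}\,W+\sqrt\tau\,W^{\rm G},\qquad0\le\tau\le1.
\end{equation}
These matrices are $m$-admissible, with the same graph and covariance, after enlarging the $K_p$. Expansions of the following type go back to \cite{KKP}; see \cite{EKS} for the correlated case. We write $\|\partial^qF\|$ for the largest supremum norm of a partial derivative of order $q$.

\begin{lemma}\label{cum}
Let $q\ge2$, and let $F$ be a smooth function of $H$, bounded together with its derivatives. Then
\begin{equation}\label{cumexp}
\E[w_{\alpha_1}F]=\sum_{k=2}^q\sum_{\alpha_2,\dots,\alpha_k}\frac{\kappa(\alpha_1,\dots,\alpha_k)}{(k-1)!}\,\E\,\partial_{\alpha_2}\cdots\partial_{\alpha_k}F+O\big(m^qn^{-\frac{q+1}2}\|\partial^qF\|\big),
\end{equation}
and
\begin{equation}\label{gen}
\frac d{d\tau}\E F(H_\tau)=\E(\LL_\tau F)(H_\tau)+O\big(n^2m^qn^{-\frac{q+1}2}\|\partial^{q+1}F\|\big),
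\end{equation}
where
\[\LL_\tau=-\sum_{k=3}^q\frac{(1-\tau)^{k/2-1}}{2(k-1)!}\sum_{\alpha_1,\dots,\alpha_k}\kappa(\alpha_1,\dots,\alpha_k)\,\partial_{\alpha_1}\cdots\partial_{\alpha_k}.\]
\end{lemma}

\begin{proof}
For a tuple $\pi$ of indices, let $w_\pi$ and $\partial_\pi$ be the corresponding products. We claim that for $q\ge1$ there are coefficients, not depending on $F$, such that
\begin{equation}\label{claim}
\E[w_\pi F]=\sum_{|\sigma|<q}c_q(\pi,\sigma)\,\E\partial_\sigma F+O_{q,|\pi|}\big(m^qn^{-(|\pi|+q)/2}\|\partial^qF\|\big)
\end{equation}
whenever $\|\partial^qF\|<\infty$. Let $S$ consist of the indices in $\pi$ and their neighbors, so that $|S|\le|\pi|m$. Let $w^0$ be $w$ with the coordinates in $S$ set to zero. By (GD,$m$), we have $\E[(w_\pi-\E w_\pi)F(w^0)]=0$. Expanding $F(w^0)$ around $w$ by Taylor's formula, we get, up to an error of the size allowed in \eqref{claim},
\[\E[w_\pi F]=\E w_\pi\,\E F-\sum_{j=1}^{q-1}\frac{(-1)^j}{j!}\sum_{\sigma\in S^j}\Big(\E[w_\pi w_\sigma\partial_\sigma F]-\E w_\pi\,\E[w_\sigma\partial_\sigma F]\Big).\]
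The claim follows by induction on $q$, applying the case $q-j$ to $\partial_\sigma F$.

For polynomials of degree less than $q$, the error in \eqref{claim} vanishes, and \eqref{cumexp} is exact by the moment--cumulant formula. On such polynomials the functionals $F\mapsto\E\partial_\sigma F$, indexed by multisets of size less than $q$, are linearly independent. (Test a linear relation on $w_\sigma$, where $\sigma$ is minimal with a nonzero coefficient.) This identifies the coefficients and proves \eqref{cumexp}.

For \eqref{gen}, differentiate in $\tau$. Apply \eqref{cumexp} conditionally on $W^{\rm G}$, and Gaussian integration by parts conditionally on $W$. The second order terms cancel.
\end{proof}

\subsection{Concentration of the resolvent and the counting function}
Fix $\delta>0$, put $\theta=mn^\delta$, and assume that $\theta^{14}\le n$. Let
\[k_*=\lceil1/\delta\rceil,\qquad t_k=\theta^{k-k_*},\qquad s_k=ct_k/8\qquad(0\le k\le k_*).\]
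Then $t_0\le1/n$, $t_{k_*}=1$, and $\sum_ks_k\le c/4$. We define matrices $H^{(k)}=A+W^{(k)}$, starting from $H^{(0)}=H$, so that the entries of $\sqrt nW^{(k)}$ have covariance
\[\Sigma_k=\Sigma-(s_1+\dots+s_k)\Gamma\succeq\tfrac c2I.\]
To do so, let $W^{(k)}$ be $\sqrt{1-t_k}\,W^{(k-1)}$ plus an independent centered Gaussian matrix with covariance $(t_k\Sigma_{k-1}-s_k\Gamma)/n$, which is positive definite. All these matrices are $m$-admissible, with modified constants. The matrix $H^{(k_*)}$ is Gaussian, and in the notation \eqref{flow},
\begin{equation}\label{link}
H^{(k-1)}_{t_k}\overset{d}{=}H^{(k)}+\sqrt{s_k}\,U.
\end{equation}
For $B\ge1$, with $r$ and $\ell$ computed for $H^{(k)}$, let
\[\D_k(B)=\{z:\ \eta\le Bn^2,\ \ \ell\ge\theta^{14}/B,\ \ t_kr\le B\eta\},\qquad\psi=\theta^3\ell^{-1/2}.\]
On this set $\eta^2\ge t_k/(B^2n)$, so $\eta\ge n^{-C}$. Also $n^{-C}\le\psi\le C\theta^{-4}$.

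\begin{proposition}\label{main}
For every $k\le k_*$ and every fixed $B$, the resolvent of $H^{(k)}$ satisfies, uniformly on $\D_k(B)$,
\begin{equation}\label{ind}
G_{xy}-\E G_{xy}\prec\psi\|x\|_z\|y\|_z,\qquad n\eta(g-\E g)\prec\theta^6,\qquad|\E G_{xy}|\le Cr^{-1/2}\|x\|_z|y|.
\end{equation}
\end{proposition}

\begin{proof}
We use downward induction on $k$.

\medskip\noindent\emph{Step 1: the Gaussian case $k=k_*$.} Here $r\le B\eta$. The third bound follows from $|\E Gx|^2\le\E|Gx|^2=\|x\|_z^2/\eta$. Since $\|\Sigma_{k_*}\|\le Cm$, the Gaussian $L^p$ Poincar\'e inequality \cite{Pisier} gives $\|F-\E F\|_p\le C_p\sqrt{m/n}\,\||\nabla F|\|_p$. By the Ward identity,
\[\|G_{xy}-\E G_{xy}\|_p\le C\sqrt{\frac m{n\eta^2}}\ \|\im G_{xx}\|_p^{1/2}\|\im G_{yy}\|_p^{1/2}.\]
The prefactor is $O(\psi)=o(1)$. Taking $x=y$ shows that $\|\im G_{xx}\|_p\le2\|x\|_z^2$, and the first bound follows. Finally, $\eta^2|\nabla\Tr G|^2\le C\Tr GG^*=Cn\im g/\eta$. Therefore $\|n\eta(g-\E g)\|_p\le C\sqrt{m\rho/\eta}\le C\sqrt m$.

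\medskip\noindent\emph{Step 2: setting up the induction step.} Assume the statement for $k$. Write $t=t_k$ and $s=s_k$, and let $\widetilde G$, $\widetilde g$ refer to $H^{(k)}$. By subordination for free convolution with the semicircle law \cite{Biane}, there is an analytic self-map $\omega=\omega_k(z)$ of the upper half-plane with
\[\omega=z+s\,\E\widetilde g(\omega).\]
Since $|\E\widetilde g(\omega)|^2\le\im\E\widetilde g(\omega)/\im\omega\le1/s$, we have $|\omega-z|\le\sqrt s$. Let $R(z)=\E\widetilde G(\omega(z))$ and $\gamma=n^{-1}\Tr R$. In Steps 2--6 we use $R$ in place of $\E G$ in \eqref{param}. That is,
\[\rho=\im\gamma,\qquad r=\eta+\rho,\qquad\ell=n\eta r,\qquad\|x\|^2=\im R_{xx},\qquad\psi=\theta^3\ell^{-1/2}.\]
Let $\widehat\D(B)$ be defined like $\D_{k-1}(B)$, but with these quantities, and take $z\in\widehat\D(B)$. In particular,
\begin{equation}\label{time}
tr/\eta\le B\theta.
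\end{equation}
We have $\im\omega=\eta+s\rho$ and $t/s=8/c$. Hence $\omega\in\D_k(B')$ for a constant $B'$, and the parameters of $H^{(k)}$ at $\omega$ are at least $r$ and $\ell$. So \eqref{ind} applies at $\omega$. With $\nu_a=\|e_a\|$, its third bound gives
\begin{equation}\label{Rbd}
|R_{xy}|\le Cr^{-1/2}\|x\||y|,\qquad\|y\|\le Cr^{-1/2}|y|,\qquad\sum_a\nu_a^2\le nr.
\end{equation}
Here the second inequality is the case $x=y$ of the first, and the third holds by definition. For a resolvent $G$ and nonzero $u,v\in\R^n$, put
\[\Delta_{uv}=\frac{G_{uv}-R_{uv}}{\|u\|\|v\|}.\]

\medskip\noindent\emph{Step 3: adding the GOE matrix.} We show that the resolvent of $H^{(k)}+\sqrt sU$ at $z$ satisfies
\begin{equation}\label{zig}
\Delta_{xy}\prec\psi,\qquad n\eta(g-\gamma)\prec\theta^6.
\end{equation}
Let $U_\tau$ be a symmetric matrix Brownian motion with $U_1\overset d=U$. For $0\le\tau\le s$, let
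\[z_\tau=\omega-\tau\gamma,\qquad\eta_\tau=\im z_\tau=\eta+(s-\tau)\rho,\qquad G=(H^{(k)}+U_\tau-z_\tau)^{-1}.\]
Then $z_s=z$, and
\begin{equation}\label{logint}
\int_0^s\frac r{\eta_\tau}\,d\tau\le C\log n,\qquad\frac1{n\eta_\tau^2}\le\frac1\ell\cdot\frac r{\eta_\tau}.
\end{equation}
Let $Y=n\eta_\tau(g-\gamma)$. By It\^o's formula,
\begin{align*}
dG&=-G\,dU_\tau\,G+\Big((g-\gamma)G^2+\frac1nG^3\Big)d\tau,\\
dY&=-\eta_\tau\Tr(G^2dU_\tau)+\Big(Y\Big(\frac1n\Tr G^2-\frac\rho{\eta_\tau}\Big)+\frac{\eta_\tau}n\Tr G^3\Big)d\tau.
\end{align*}
Stop the process as soon as $|Y|\ge\sqrt\ell$, $|\Delta_{xx}|\ge1$ or $|\Delta_{yy}|\ge1$. Before this time $\im g\le2r$, and
\[\Big|\frac1n\Tr G^2\Big|\le\frac{\im g}{\eta_\tau}\le\frac\rho{\eta_\tau}+\frac{|Y|}\ell\cdot\frac r{\eta_\tau}.\]
The last drift term of $Y$ and the rate of its quadratic variation are both $O(r/\eta_\tau)$. As $|Y|^2\le\ell$, the drift of $|Y|^{2p}$ is at most $C_p(|Y|^{2p-1}+|Y|^{2p-2})r/\eta_\tau$. So for the stopped process, $f=1+\E|Y|^{2p}$ satisfies $f'\le C_pf^{1-1/2p}r/\eta_\tau$. By \eqref{logint} and the induction hypothesis, the stopped process satisfies $Y\prec\theta^6$ at time $s$.

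For $u,v\in\{x,y\}$, the drift of $\Delta_{uv}$ is at most $C(1+|Y|)/(n\eta_\tau^2)$ in absolute value, and the rate of its quadratic variation is at most $C/(n\eta_\tau^2)$. By \eqref{logint} and the Burkholder--Davis--Gundy inequality, the stopped process $\Delta_{uv}$ changes by $O_\prec(\ell^{-1/2})$. Its initial value is $O_\prec(\psi)$. Since $\theta^6\le C\sqrt\ell/\theta$ and $\psi\le C\theta^{-4}$, with overwhelming probability the process is not stopped. This proves \eqref{zig}.

\medskip\noindent\emph{Step 4: the higher cumulant terms.} This step is deterministic. Let $\mathcal V=\{x,y,e_1,\dots,e_n\}$, and let $G$ be a resolvent at $z$ with $|\Delta_{uv}|\le2$ for all $u,v\in\mathcal V$. Put $\Lambda=\eta\Tr G$. Let $d\ge3$, let $S_1,\dots,S_j$ be a partition of $\{1,\dots,d\}$, and write $\partial^S=\prod_{i\in S}\partial_{\alpha_i}$. We claim that for any $u_i,v_i\in\mathcal V$,
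\begin{align}
t\sum_{\alpha_1,\dots,\alpha_d}|\kappa(\alpha_1,\dots,\alpha_d)|\prod_{i=1}^j|\partial^{S_i}\Delta_{u_iv_i}|&\le C\psi^j,\label{key1}\\
t\sum_{\alpha_1,\dots,\alpha_d}|\kappa(\alpha_1,\dots,\alpha_d)|\prod_{i=1}^j|\partial^{S_i}\Lambda|&\le C\ell\psi^j.\label{key2}
\end{align}
By \eqref{Rbd} and the Ward identity, for $u\in\mathcal V$,
\begin{equation}\label{entries}
|G_{ua}|\le\frac{C\|u\|}{\sqrt r},\quad\sum_a|G_{ua}|^2\le\frac{3\|u\|^2}\eta,\quad|G_{ab}|\le\frac{C\min(\nu_a,\nu_b)}{\sqrt r}\le\frac Cr,\quad\eta|(G^2)_{ab}|\le3\nu_a\nu_b.
\end{equation}
Let $Q=nr^3/\eta$. The first derivatives satisfy
\[r|\partial_\alpha\Delta_{uv}|\le C,\qquad\sum_\alpha r^2|\partial_\alpha\Delta_{uv}|^2\le Cr^2/\eta^2=CQ/\ell.\]
For the higher derivatives, define the weights
\[h_{(a,b)}=r\sum_{u'\in\{u,v\}}\frac{|G_{u'a}|\nu_b+|G_{u'b}|\nu_a}{\|u'\|},\qquad\text{so that}\quad h_\alpha\le C,\quad\sum_\alpha h_\alpha^2\le CQ.\]
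A derivative of $G_{uv}$ of order $i$ is a sum of boundedly many products $\pm G_{ua_1}G_{b_1a_2}\cdots G_{b_{i-1}a_i}G_{b_iv}$, where the pairs $\{a_1,b_1\},\dots,\{a_i,b_i\}$ are the differentiation indices in some order. Bound $G_{b_1a_2}$ by $C\nu_{b_1}/\sqrt r$. If $i=2$, bound the last factor by $C\|v\|/\sqrt r$. If $i\ge3$, bound $G_{b_{i-1}a_i}$ by $C\nu_{a_i}/\sqrt r$, and the remaining inner factors by $C/r$. This gives
\begin{equation}\label{weights}
r^2|\partial_\alpha\partial_\beta\Delta_{uv}|\le C(h_\alpha+h_\beta),\qquad r^{|S|}|\partial^S\Delta_{uv}|\le C\sum_{i,i'\in S}h_{\alpha_i}h_{\alpha_{i'}}\quad(|S|\ge3).
\end{equation}
We regard $r|\partial_\alpha\Delta_{uv}|$ as a weight too. Since $d\ge3$, each term of the resulting bound for the product in \eqref{key1} contains at least two weights. Keep two of them, choosing first derivatives whenever possible, and bound the rest by constants. Let $e\in\{0,1,2\}$ be the number of first derivatives kept. By the Cauchy--Schwarz inequality and \eqref{rowsum}, the left side of \eqref{key1} is at most
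\[Ct\,m^{d-1}(nr^2)^{-d/2}Q\,\ell^{-e/2}=C\,\frac{tr}\eta\,m^{d-1}(nr^2)^{-(d-2)/2}\ell^{-e/2}\le C\theta^d\ell^{-(d-2+e)/2}\le C\psi^{d-2+e}.\]
We have used \eqref{time}, $nr^2\ge\ell$ and $d\le3(d-2)$. It remains to check that $d-2+e\ge j$. If $e=2$, this is clear. If $e=1$, some block is not a singleton, so $d\ge j+1$. If $e=0$, then $d\ge\max(3,2j)\ge j+2$. This proves \eqref{key1}.

A derivative of $\Lambda$ is a sum of products $\pm\eta(G^2)_{b_ia_1}G_{b_1a_2}\cdots G_{b_{i-1}a_i}$. Treating the inner factors as before, we find that \eqref{weights} holds for $\Lambda$ with $h_{(a,b)}=r\nu_a\nu_b$. These weights are bounded, and $\sum h_\alpha^2\le n^2r^4=Q\ell$. Also $r|\partial_\alpha\Lambda|\le C$, and $\sum r^2|\partial_\alpha\Lambda|^2\le Cr^2\Tr GG^*\le CQ$. So the same argument applies with $Q\ell$ in place of $Q$, which gives \eqref{key2}.

\medskip\noindent\emph{Step 5: removing the Gaussian part from the entries.} We show that the resolvent of $H^{(k-1)}_\tau$ satisfies
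\begin{equation}\label{zag}
\Delta_{xy}\prec\psi,\qquad\text{uniformly in }0\le\tau\le t.
\end{equation}
Fix an integer $p\ge1/\delta$, so that $J\psi\le C\theta^{-3}$. Let $Z=\sum_{u,v\in\mathcal V}|\Delta_{uv}|^{2p}$ and $F=\chi_1(Z)$. The derivatives of $F$ vanish unless $Z\le2$, and there Step 4 applies. In particular, \eqref{DZ} gives $\|\partial^{q+1}F\|\le C(J/r)^{q+1}$. The remainder in \eqref{gen} is therefore $O(n^2(J\psi)^{q+1})$, which is less than $\psi^{2p}$ for a large fixed $q$. By the chain rule and \eqref{key1},
\[t|\LL_\tau F|\le C\sum_{j=1}^q\psi^j\|D^jF\|_1\le C\big(F+(J\psi)^{2p}\big).\]
For $Z<1$ the last inequality follows from \eqref{DZ} and Young's inequality. For $Z\ge1$ it holds because $F\ge1$ and $J\psi\le1$.

By \eqref{link} and \eqref{zig}, we have $\E F\le n^3\psi^{2p}$ at $\tau=t$. Gronwall's inequality now gives $\E F\le Cn^3\psi^{2p}$ for all $\tau\le t$. Hence $\PP(|\Delta_{xy}|>n^\xi\psi)\le Cn^{3-2p\xi}$ for $0<\xi<\delta$. As $p$ is arbitrary, \eqref{zag} follows.

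\medskip\noindent\emph{Step 6: removing the Gaussian part from the trace.} The functions $r$ and $\nu_a^2$ are positive and harmonic in $z$. By Harnack's inequality, they change by at most a constant factor on the circle $|z'-z|=\eta/2$. So this circle lies in $\widehat\D(B'')$ for a constant $B''$, and \eqref{zag} holds on it. By Cauchy's formula in $L^p$,
\begin{equation}\label{replace}
G_{ab}-R_{ab}\prec\psi\nu_a\nu_b,\qquad\eta\big((G^2)_{ab}-R'_{ab}\big)\prec\psi\nu_a\nu_b,
\end{equation}
where $R'=dR/dz$. Up to constants, these errors are at most $\psi$ times the bounds on $G_{ab}$ and $\eta(G^2)_{ab}$ in \eqref{entries}.

Let $b(\tau)$ be the deterministic number obtained from $\LL_\tau\Lambda$ by replacing each $G_{ab}$ with $R_{ab}$, and each $(G^2)_{ab}$ with $R'_{ab}$. The case $j=1$ of \eqref{key2} was proved by bounding each factor through \eqref{entries}. Replacing one factor at a time, we thus gain a factor $\psi$:
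\begin{equation}\label{drift}
t\,(\LL_\tau\Lambda-b(\tau))\prec\ell\psi^2=\theta^6.
\end{equation}
For $j\ge2$, the right side of \eqref{key2} is already $O(\theta^6)$.

Define $a(\tau)$ by $a'=b$ and $a(t)=n\eta\gamma$, and let $F_\tau=\chi_0(Z)|\Lambda-a(\tau)|^{2p}$. By Step 4, we have $\|\partial^{q+1}F_\tau\|\le C_qn^{Cp}(J/r)^{q+1}$ with $C$ independent of $q$. So the remainder in \eqref{gen} is $O(1)$ for large $q$. By \eqref{zag}, the event $Z<1$ has overwhelming probability. On it the cutoff is locally equal to $1$, and off it all terms are polynomially bounded. The chain rule, \eqref{drift} and \eqref{key2} give, for every $\xi>0$,
\[t\Big|\frac d{d\tau}\E F_\tau\Big|\le C+C\sum_{j=1}^{2p}n^\xi\theta^6\,\E\big[\chi_0(Z)|\Lambda-a(\tau)|^{2p-j}\big]\le C\big(\E F_\tau+(n^\xi\theta^6)^{2p}\big).\]
By \eqref{zig} and Gronwall's inequality, $\Lambda-a(0)\prec\theta^6$ at $\tau=0$. Hence $\Lambda-\E\Lambda\prec\theta^6$ for $H^{(k-1)}$.

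\medskip\noindent\emph{Step 7: closing the induction.} Let $G$ be the resolvent of $H^{(k-1)}$. Taking expectations in \eqref{zag} at $\tau=0$, we get
\begin{equation}\label{close}
\E G_{xy}(z)-\E\widetilde G_{xy}(\omega_k(z))\prec\psi\|x\|\|y\|.
\end{equation}
So on $\widehat\D(B)$, for every fixed $B$, the quantities $\|x\|$, $r$, $\ell$ of Step 2 agree with those of $H^{(k-1)}$ up to a factor $1+o(1)$. Together with \eqref{Rbd} and Steps 5 and 6, this gives \eqref{ind} for $H^{(k-1)}$ on $\widehat\D(B)$.

It remains to show that $\D_{k-1}(B)\subset\widehat\D(2B)$. By monotonicity, the vertical segment from a point of $\D_{k-1}(B)$ up to height $Bn^2$ lies in $\D_{k-1}(B)$. Its intersection with $\widehat\D(2B)$ is closed and contains the top point. It is also relatively open, because at its points the comparison above makes the inequalities defining $\widehat\D(2B)$ strict. So it is the whole segment.
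\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Take $\delta\le\varepsilon/14$. The third bound of \eqref{ind} implies $\|\E G\|\le C/r$, and hence $\rho\le C$, on $\D_0(1)$. This set meets each vertical line in an interval $\eta_0\le\eta\le n^2$ with $\eta_0\le1$. At $\eta_0$ we have $r\le C$, so $t_0r/\eta\le r^2/\ell<1$. It must therefore be the constraint on $\ell$ that is tight at $\eta_0$, which shows that
\begin{equation}\label{D}
\D_0(1)=\D:=\{z:\ \eta\le n^2,\ \ell\ge\theta^{14}\}.
\end{equation}
The theorem now follows from Proposition \ref{main}, since $\delta$ can be arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
We may assume that $m^{14}n^\varepsilon\le n$, since otherwise there is nothing to prove. Fix $E$, and choose $\eta_0$ with $\ell(E+i\eta_0)=m^{14}n^{\varepsilon/2}$. Then $1/n\le\eta_0\le1$, since $\rho\le C$ at this point. For real $x$,
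\[\mathbf 1_{x>0}=\frac12+\frac1\pi\Big(\arctan x+\frac x{1+x^2}\Big)+O\Big(\frac1{1+x^2}\Big).\]
Summing over $x=(\lambda_i(H)-E)/\eta_0$, we obtain
\[N(E)=\frac n2+\frac n\pi\int_{\eta_0}^\infty\re g(E+i\eta)\,d\eta+\frac{n\eta_0}\pi\re g(E+i\eta_0)+O\big(n\eta_0\im g(E+i\eta_0)\big).\]
By Theorem \ref{local}, the last term is $O_\prec(m^{14}n^{\varepsilon/2})$. The third term, and the integral over $\eta\le n^2$, differ from their means by $O_\prec(m^6)$. For $\eta>n^2$ we use $|g-n^{-1}\Tr(A-z)^{-1}|\le\|W\|/\eta^2$ and $\|W\|\prec\sqrt n$. Altogether, $N(E)-\E N(E)\prec m^{14}n^{\varepsilon/2}$.

The same proof applies to $\#\{i:\lambda_i(H)\ge E\}$. There is a set of at most $n$ energies such that $\E N$ varies by at most $1$ on each complementary interval. A union bound over these energies and the monotonicity of $N$ finish the proof.
\end{proof}

\subsection{The bulk}
From now on $m$ is fixed. We first show that the expected density has no structure on small scales.

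\begin{lemma}\label{holder}
There is a constant $C_0$, depending only on $c$, such that $|\E g|\le C_0$ on $\D$. Moreover, for every $\varepsilon>0$, uniformly for $\im z,\im z'\in[n^{-1+\varepsilon},n^2]$,
\[\rho(z)\le C_0,\qquad|\rho(z)-\rho(z')|\le C_0|z-z'|^{1/3}+o(1).\]
\end{lemma}

\begin{proof}
For $z\in\D$, let $z_0=z$ and $z_k=\omega_k(z_{k-1})$. Then $z_k\in\D_k(B_k)$ for some constants $B_k$. Along this sequence, the norms $\|x\|$ change by a factor $1+o(1)$, and $\ell$ is nondecreasing up to such a factor. Iterating \eqref{close}, we get
\begin{equation}\label{chain}
\E G_{xy}(z)-\E G^{(k)}_{xy}(z_k)\prec\psi\|x\|_z\|y\|_z\qquad(k\le k_*),
\end{equation}
where $G^{(k)}$ is the resolvent of $H^{(k)}$. Let $\nu$ be the expected spectral measure of $H^{(k_*)}$, and put
\[w=z_{k_*},\qquad a(x)=\frac1{x-w},\qquad\gamma=\int a\,d\nu,\qquad s=s_1+\dots+s_{k_*}\in[c/8,c/4].\]
Taking traces in \eqref{chain} gives $\E g(z)=\gamma+o(\rho)$ and $w=z+s\gamma+o(\rho)$. Therefore
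\[s\int|a|^2d\nu=\frac{s\im\gamma}{\im w}\le1+o(1),\]
which bounds $|\gamma|$ and $|\E g(z)|$.

Now take a second point $z'\in\D$, and let $S=\int aa'\,d\nu$. From $\gamma-\gamma'=(w-w')S$ we get
\[(\gamma-\gamma')(1-sS)=(z-z'+o(1))S,\qquad|S|\le2/s.\]
Since $2\re(aa')=|a|^2+|a'|^2-|a-\overline{a'}|^2$, we have $\re(1-sS)\ge\frac s2(\im\gamma+\im\gamma')^2-o(1)$. Hence $|\im\gamma-\im\gamma'|^3\le4s^{-2}|z-z'|+o(1)$. This proves the lemma on $\D$.

Finally, take $\delta<\varepsilon/14$, and let $z\notin\D$ have $\eta\in[n^{-1+\varepsilon},n^2]$. Let $z^*$ be the point above $z$ at which $\ell=\theta^{14}$. Both $r(z)$ and $r(z^*)$ are at most $\theta^{14}/(n\eta)=o(1)$. So $\rho(z)$, $\rho(z^*)$ and $|z-z^*|$ are all $o(1)$, and we may replace $z$ by $z^*$.
\end{proof}

The following device will be used twice. Put $\xi_0=10^{-3}$, and suppose that $\max_{a,b}|G_{ab}(z_0)|\prec1$ at a point with $\im z_0\ge1/n$. With $p=2/\xi_0$, define
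\begin{equation}\label{cutoff}
\zeta=\chi_0\Big(\sum_{a,b}|n^{-\xi_0}G_{ab}(z_0)|^{2p}\Big).
\end{equation}
With overwhelming probability, $\zeta$ is locally equal to $1$. On its support $|G_{ab}(z_0)|\le2n^{\xi_0}$, and \eqref{DZ} gives $\|\partial^j\zeta\|\le C_jn^{2j\xi_0}$. Let $F$ have polynomially bounded derivatives of each order, and suppose that on the support of $\zeta$ its derivatives of order $j$ are at most $C_jn^{C+3j\xi_0}$. Apply Lemma \ref{cum} to $\zeta F$, and then drop $\zeta$ from the resulting terms. This shows that \eqref{cumexp} and \eqref{gen} hold for $F$ with remainder $O(n^{-D})$, for any $D$, if $q$ is large enough.

\begin{lemma}\label{compare}
Let $\eta_1,y\in[1/n,1]$ and $z_0=E+in^{\xi_0}\eta_1$. Suppose that the resolvent of $H_\tau$ satisfies $G_{ab}(z_0)\prec1$ and $\im G_{aa}(z_0)\prec y$, uniformly in $a$, $b$ and $\tau\le t$. Let $f$ and $\varphi$ be smooth real functions, bounded together with all their derivatives uniformly in $n$, with $f$ supported in $[-2n^{\xi_0},2n^{\xi_0}]$. Then $F(H)=\varphi\big(\Tr f((H-E)/\eta_1)\big)$ satisfies
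\[|\E F(H_0)-\E F(H_t)|\le t\,y\,n^{1/2+7\xi_0}+o(1).\]
\end{lemma}

\begin{proof}
We work on the support of $\zeta$, and put $Y=\max_a\im G_{aa}(z_0)\le2n^{\xi_0}$. Let $z=E+\eta_1v$ with $|v|\le3n^{\xi_0}$. The resolvent identity gives $|G(z)e_a|\le Cn^{\xi_0}|\im v|^{-1}|G(z_0)e_a|$. Together with the Ward identity, it then gives
\[|G_{ab}(z)|\le Cn^{2\xi_0}|\im v|^{-1},\qquad\eta_1|(G(z)^2)_{ab}|\le Cn^{\xi_0}Y|\im v|^{-2}.\]
By the Helffer--Sj\"ostrand formula,
\[\Tr f((H-E)/\eta_1)=\frac1\pi\int\bar\partial\widetilde f(v)\,\eta_1\Tr G(E+\eta_1v)\,d^2v.\]
For any given $j$, the extension $\widetilde f$ can be chosen with support in $|\re v|\le2n^{\xi_0}$, $|\im v|\le1$, and with $|\bar\partial\widetilde f|\le C_j|\im v|^{j+1}$. Hence the derivatives of the trace of order $j\ge1$ are at most $C_jYn^{2j\xi_0}$. So the device above applies, and the term of order $k\ge3$ in \eqref{gen} is $O_\prec(n^{2-k/2}\,y\,n^{2k\xi_0})$. Integrating over $\tau$ proves the lemma.
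\end{proof}

For a deterministic symmetric matrix $V$, write $g_V(z)=n^{-1}\Tr(V-z)^{-1}$. We need the following result.

\begin{thm}[A special case of Theorem 2.2 of \cite{LSY}]\label{lsy}
Suppose that $\|V\|\le n^C$, and that $C^{-1}\le\im g_V(E+i\eta)\le C$ for $|E|\le n^{-1/4}$ and $n^{-9/10}\le\eta\le10$. Let $s$ be of order $n^{-3/4}$. Let $\varrho_{\rm fc}$ be the density at $0$ of the free convolution of the spectral measure of $V$ with the semicircle law of variance $s$. Then the correlation functions of the points $n\varrho_{\rm fc}\lambda_i(V+\sqrt sU)$ converge vaguely to those of $\mathrm{Sine}_1$.
\end{thm}

Since $\mathrm{Sine}_1$ is determined by its correlation functions, the convergence also holds in distribution.

\begin{proof}[Proof of Theorem \ref{bulk}]
Suppose that $\varrho(E)\ge b$. By Lemma \ref{holder}, there is $b'>0$ such that for every $\varepsilon>0$,
\begin{equation}\label{inbulk}
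b\le\rho(E'+i\eta)\le C_0\qquad\text{for }|E'-E|\le b',\quad n^{-1+\varepsilon}\le\eta\le b'.
\end{equation}
In this region, Theorem \ref{local} gives $g-\E g\prec1/(n\eta)$, and $G_{xy}\prec1$ for unit vectors $x,y$.

For the first part, take $E=\gamma_s$ and $\eta=n^{-1+\varepsilon}$. As $\rho\le C_0$ at height $\eta$, every interval of length $\eta$ contains $O(n\eta)$ eigenvalues in expectation. So the eigenvalues at distance more than $L\eta$ from $E'$ contribute $O(1/L)$ to $\rho(E'+i\eta)$. By \eqref{inbulk}, for a large constant $L$, every interval of length $2L\eta$ centered within $b'$ of $E$ contains at least $bn^\varepsilon/2$ eigenvalues in expectation.

Each of the events $N(\gamma_s)<s$ and $N(\gamma_s-\eta)\ge s$ has probability at least $1/2$. Theorem \ref{count} therefore gives $\E N(\gamma_s)\le s+n^{\varepsilon/2}$ and $\E N(\gamma_s-\eta)\ge s-n^{\varepsilon/2}$. Applying it once more, we find that with overwhelming probability
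\[N(\gamma_s+3L\eta)<s\le N(\gamma_s-3L\eta).\]
Then $|\lambda_s(H)-\gamma_s|\le3L\eta$, and $|x^Tv_s|^2\le C\eta\im G_{xx}(\gamma_s+i\eta)\prec\eta$. As $\varepsilon$ is arbitrary, the first part follows.

For the second part, let $t=n^{-3/4}$ and $s=ct/4$. As in \eqref{link}, we have $H_t\overset d=V+\sqrt sU$, where $V$ is admissible with constant $c/2$. Let $H'$ be either $V$ or one of the $H_\tau$, $\tau\le t$. In the natural coupling, $\E n^{-1}\Tr(H-H')^2=O(t)$. So the functions $\rho$ of $H$ and $H'$ differ by $o(1)$ at every fixed height. By Lemma \ref{holder}, applied to both matrices, they differ by $o(1)$ uniformly for $n^{-1+\varepsilon}\le\eta\le10$. In particular, \eqref{inbulk} and its consequences hold for $H'$, with other constants. Lemma \ref{compare}, with $\eta_1=1/n$ and $y=1$, then shows that each smooth compactly supported linear statistic of the rescaled process has the same limit law for $H$ and $H_t$. Such statistics determine convergence in distribution, so it suffices to treat $H_t$.

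By a net argument, with overwhelming probability $\im g_V=\rho+o(1)$ throughout the region \eqref{inbulk} with $\varepsilon=1/10$. Upper and lower bounds for $b'\le\eta\le10$ follow, because $\eta\im g_V$ is increasing and at most $1$. Also $\|V\|$ and $|E|$ are polynomially bounded. So Theorem \ref{lsy} applies to $V-E$, conditionally on $V$.

It remains to show that $\varrho_{\rm fc}=\varrho(E)+o(1)$. The number $\pi\varrho_{\rm fc}$ is the limit of $\im g_V(\omega)$ as $z\to E$, where $\omega=z+sg_V(\omega)$. Here $|\omega-z|\le\sqrt s$ and $\im g_V(\omega)/\im\omega<1/s$. The ratio $\im g_V/\eta$ decreases with $\eta$, and near $E$ it exceeds $1/s$ at height $n^{-9/10}$. Hence $\im\omega>n^{-9/10}$, and Lemma \ref{holder} gives $\im g_V(\omega)=\pi\varrho(E)+o(1)$.
\end{proof}

\subsection{The edge}
Now assume the hypotheses of Theorem \ref{edge}, so that $A=0$ and $\Sigma=\Gamma$. Let
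\[\mu=\frac1n\E\Tr H^3=\frac1n\sum_{\alpha_1,\alpha_2,\alpha_3}\kappa(\alpha_1,\alpha_2,\alpha_3)\Tr(I_{\alpha_1}I_{\alpha_2}I_{\alpha_3}).\]
By \eqref{rowsum}, $\mu=O(n^{-1/2})$. We have $T_n=n^{2/3}(\lambda_1(H)-2-\mu)$. Put $u=z-2-\mu$, and
\begin{equation}\label{P}
P=1+zg+g^2-\mu g^3=(g+1)^2+ug-\mu g(g^2-1),\qquad\Psi=\sqrt{\frac\rho{n\eta}}+\frac1{n\eta}+\frac1{\sqrt n}.
\end{equation}

\begin{lemma}\label{cubic}
Uniformly for bounded $z$ with $\eta\ge n^{-2/3}$,
\[G_{ab}-g\delta_{ab}\prec\Psi,\qquad g+1\prec|u|^{1/2},\qquad P\prec\Psi^{3/2}|u|^{1/4},\qquad\Psi^2\prec\frac{|u|^{1/2}}{n\eta}.\]
\end{lemma}

\begin{proof}
The matrix $H^{(k_*)}$ is now a multiple of a GOE matrix, so its expected resolvent is scalar. By \eqref{chain}, on $\D$ we have $\|e_a\|_z^2=(1+o(1))\rho$ and $G_{ab}-g\delta_{ab}\prec\psi\rho\le\theta^3\Psi$.

If $z\notin\D$, let $z^*=E+i\eta^*$ be the point above $z$ with $\ell=\theta^{14}$. For all $\eta'\le\eta^*$,
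\[\eta'\im G_{aa}(E+i\eta')\le\eta^*\im G_{aa}(z^*)\prec\theta^{14}/n.\]
Integrating $\partial_zG=G^2$ and using the Ward identity, we get $G_{ab}(z)-G_{ab}(z^*)\prec\theta^{14}/(n\eta)$. As $\delta$ is arbitrary, Proposition \ref{main} and Lemma \ref{holder} give, in both cases,
\begin{equation}\label{apriori}
G_{ab}-g\delta_{ab}\prec\Psi,\qquad g-\E g\prec\frac1{n\eta},\qquad G_{ab}\prec1,\qquad\frac{\im G_{aa}}{n\eta}\prec\Psi^2.
\end{equation}

Let $d=|\E g+1|+|u|^{1/2}$ and $\Phi=\Psi^{3/2}d^{1/2}$. Since $\rho\le d$ and $1/(n\eta)\le n^{-1/3}\le|u|^{1/2}$, we have
\begin{equation}\label{Psid}
\Psi\le3|u|^{1/4}d^{1/2}\le3d\prec1.
\end{equation}
By \eqref{apriori} and the Ward identity, every derivative of $g$ in the variables $w_\alpha$ is $O_\prec(\Psi^2)$. Also $\partial P/\partial g\prec d$. Hence every derivative of $P$ in these variables is $O_\prec(d\Psi^2)$.

Put $\Pi=P^{p-1}\overline P^{\,p}$. As $1+zg=n^{-1}\Tr HG$,
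\[\E|P|^{2p}=\frac1n\sum_\alpha\E\big[w_\alpha\Tr(I_\alpha G)\,\Pi\big]+\E\big[(g^2-\mu g^3)\Pi\big].\]
We expand the sum by \eqref{cumexp}, using \eqref{cutoff} with $z_0=z$ to discard the remainder. First consider the terms in which no derivative falls on $\Pi$. For $k=2$ and $k=3$, the coefficients of $\Pi$ are, respectively,
\begin{align*}
-\frac1n\sum_\alpha\kappa(\alpha,\alpha)\Tr(I_\alpha GI_\alpha G)&=-g^2-\frac1{n^2}\Tr G^2=-g^2+O_\prec(\Psi^2),\\
\frac1n\sum_{\alpha_1,\alpha_2,\alpha_3}\kappa(\alpha_1,\alpha_2,\alpha_3)\Tr(I_{\alpha_1}GI_{\alpha_2}GI_{\alpha_3}G)&=\mu g^3+O_\prec(n^{-1/2}\Psi).
\end{align*}
For $k\ge4$ they are $O_\prec(1/n)$. The main terms cancel $g^2-\mu g^3$, and the errors are $O_\prec(\Psi^2)$, hence $O_\prec(\Phi)$.

Next suppose that exactly $j\ge1$ factors of $\Pi$ are differentiated. If $k=2$, we use $n^{-2}\sum_\alpha|\Tr I_\alpha G|\prec\Psi$. If $k\ge3$, we use $n^{-1}\sum|\kappa|\le Cn^{-1/2}\le C\Psi$. In both cases, the coefficient of the remaining $2p-1-j$ factors is
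\[O_\prec\big(\Psi(d\Psi^2)^j\big)=O_\prec\big(\Phi^2(d\Psi^2)^{j-1}\big)=O_\prec(\Phi^{j+1}).\]
By Young's inequality, $\E|P|^{2p}\prec\Phi^{2p}$ for every $p$. Thus $P\prec\Phi$.

Now \eqref{P}, \eqref{apriori} and \eqref{Psid} give $d^2\prec|u|+n^{-1/2}d+\Phi\prec d^{5/4}|u|^{3/8}$. Therefore $d\prec|u|^{1/2}$, and the remaining claims follow.
\end{proof}

Let $\gsc$ be the Stieltjes transform of the semicircle law on $[-2,2]$. We need one more result on Dyson Brownian motion. We state it for a right edge and for the parameters that we use.

\begin{thm}[Theorem 2.2 and Lemma 2.3 of \cite{LY}]\label{ly}
Let $\eta_*=n^{-0.41}$ and $t=n^{-1/5}$. Let $V$ be deterministic, with $\|V\|\le C$ and $\lambda_1(V)<2+\eta_*$. Suppose that $C^{-1}\le\im g_V/\im\gsc\le C$ for $|E-2|\le1$ and $\eta_*\le\eta\le10$. Let $\omega_*>\lambda_1(V)$ be the solution of $tg_V'(\omega_*)=1$, and put
\[E_+=\omega_*-tg_V(\omega_*),\qquad\gamma_0=\big(t^3|g_V''(\omega_*)|/2\big)^{-1/3}.\]
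Then $\gamma_0n^{2/3}(\lambda_1(V+\sqrt tU)-E_+)$ converges in distribution to $\mathrm{TW}_1$.
\end{thm}

Here $E_+$ is the right edge of the free convolution \cite{Biane}. It is the minimum of the convex function $\omega-tg_V(\omega)$ on $(\lambda_1(V),\infty)$.

\begin{proof}[Proof of Theorem \ref{edge}]
\emph{Step 1: the upper bound on $\lambda_1$.} With overwhelming probability, $\|H\|\le C$. Indeed, as in \cite{Paulin}, a proper coloring of the graph splits $M$ into $m$ matrices with independent entries. After truncation at $n^{1/4}$, the bound for each of them follows from Lata\l a's theorem \cite{Latala} and Talagrand's inequality for convex Lipschitz functions \cite{Talagrand}.

Let $\eta=n^{-2/3}$, and let $x=\re u\in[n^{-2/3+\varepsilon},C]$. By \eqref{P} and Lemma \ref{cubic}, with overwhelming probability $(g+1)^2+xg=o(x)$. So $g$ is within $o(\sqrt x)$ of one of the numbers $-1-x/2\pm\sqrt{x+x^2/4}$. In either case, $|g|$ is bounded above and below, and $\big|1-|g|^{-2}\big|\ge\sqrt x/C$. Since
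\[\im(P/g)=\eta+\big(1-|g|^{-2}-2\mu\re g\big)\im g,\]
we get $\im g\prec\eta x^{-1/2}+\Psi^{3/2}x^{-1/4}$. By the definition of $\Psi$, this implies
\[n^{1/3}\im g\prec n^{-\varepsilon/4}\big(1+(n^{1/3}\rho)^{3/4}\big).\]
Taking expectations shows that $n^{1/3}\rho\le1$, and then $\im g\prec n^{-1/3-\varepsilon/4}$. An eigenvalue within distance $\eta$ of $\re z$ would force $\im g\ge n^{-1/3}/2$. A union bound over a grid shows that $\lambda_1(H)\le2+\mu+n^{-2/3+\varepsilon}$ with overwhelming probability.

\medskip\noindent\emph{Step 2: the lower bound on $\lambda_1$.} Consider the region $0\le E\le4$, $n^{-2/3+\varepsilon}\le\eta\le10$. By Lemma \ref{cubic} and a net argument, simultaneously for all $z$ in it,
\[(g+1)^2+ug\prec|u|^{5/8}(n\eta)^{-3/4}+n^{-1/2}|u|^{1/2}.\]
The right side is smaller than $|u|$ by a power of $n$. The roots of the quadratic on the left are $\gsc(2+u)$ and $1/\gsc(2+u)$, and their distance is of order $|u|^{1/2}$. By continuity, $g$ is close to the same root throughout the region. At $\eta=10$ this is the first root. Hence
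\begin{equation}\label{sc}
h(u):=g(2+\mu+u)-\gsc(2+u)\prec|u|^{1/8}(n\eta)^{-3/4}+n^{-1/2}.
\end{equation}
Let $x=n^{-2/3+\varepsilon}$ with $\varepsilon$ small, $E=2+\mu-x$, and $\eta=n^{-\varepsilon/4}x$. By \eqref{sc}, applied with $\varepsilon/2$, both $\im g(E+i\eta)$ and $\im g(E+ix)$ are of order $\sqrt x$ with overwhelming probability. If $\lambda_1(H)<E-x$, then $\im g(E+i\eta)/\eta\le2\im g(E+ix)/x$, which contradicts this. Together with Step 1, we have shown that $T_n\prec1$.

\medskip\noindent\emph{Step 3: adding a GOE matrix.} We apply Theorem \ref{ly} to $V=H-\mu$, conditionally on $H$. For $\eta\ge\eta_*$, the error in \eqref{sc} is $O_\prec(n^{-0.44})$, while $\im\gsc\ge\eta_*/C$. So the hypotheses hold with overwhelming probability.

To find $E_+$ and $\gamma_0$, we extend \eqref{sc} to the real axis. By Step 1, with overwhelming probability $h$ is analytic and bounded by $n$ on $\re u\ge t^2/20$. It satisfies $h(\bar u)=\overline{h(u)}$. For $|u|\le2t^2$ and $|\im u|\ge n^{-3/5}$, the bound \eqref{sc} gives
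\[h(u)\prec n^{-1/2}\big(t^2/|\im u|\big)^{3/4}.\]
Apply the sub-mean value inequality to $\log|h|$ on circles of radius $t^2/20$. The arcs with $|\im u|<n^{-3/5}$ have relative length $O(n^{-1/10})$, and $|\log(t^2/|\im u|)|$ has bounded mean. It follows that $h(u)\prec n^{-1/2}$ simultaneously for all $u$ with $\re u\ge t^2/10$ and $|u|\le t^2$. By Cauchy's estimates, $h'=o(t^{-1})$ and $h''=o(t^{-3})$ on $[t^2/8,t^2/2]$.

As $u\downarrow0$, we have $\gsc'(2+u)\sim\frac12u^{-1/2}$ and $\gsc''(2+u)\sim-\frac14u^{-3/2}$. The minimum of $\omega-t\gsc(\omega)$ is $2\sqrt{1+t}$, and it is attained at $\omega-2\sim t^2/4$. Therefore
\[\omega_*-2\sim t^2/4,\qquad\gamma_0=1+o(1),\qquad E_+=2\sqrt{1+t}+O_\prec(tn^{-1/2}).\]
Note that $tn^{-1/2}=n^{-7/10}=o(n^{-2/3})$. With $t'=t/(1+t)$, we have $H_{t'}\overset d=(H+\sqrt tU)/\sqrt{1+t}$. Since $t\mu=O(n^{-7/10})$, we conclude that $n^{2/3}(\lambda_1(H_{t'})-2-\mu)$ converges to $\mathrm{TW}_1$.

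\medskip\noindent\emph{Step 4: removing the GOE matrix.} Each $H_\tau$ with $\tau\le t'$ satisfies the hypotheses of the theorem, with $\mu$ replaced by $(1-\tau)^{3/2}\mu=\mu+O(n^{-7/10})$. By Lemma \ref{cubic}, we can apply Lemma \ref{compare} with $E=2+\mu$, $\eta_1=n^{-2/3}$ and $y=n^{-1/3+\xi_0}$. The resulting error is $n^{-1/30+8\xi_0}+o(1)=o(1)$.

Fix real numbers $x_1<x_2$. Choose $f$ with values in $[0,1]$, equal to $1$ on $[x_2,n^{\xi_0}]$ and vanishing outside $(x_1,n^{\xi_0}+1)$. Choose $\varphi$ with values in $[0,1]$, with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. By Step 1, with overwhelming probability
\[\mathbf 1\{n^{2/3}(\lambda_1(H_\tau)-E)\le x_1\}\le F(H_\tau)\le\mathbf 1\{n^{2/3}(\lambda_1(H_\tau)-E)\le x_2\}\]
for $\tau=0$ and $\tau=t'$. The distribution function of $\mathrm{TW}_1$ is continuous, so $T_n$ converges to $\mathrm{TW}_1$ as well.
\end{proof}

\end{document}
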